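\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\title{A Short Proof and a Correction of the Optimal Mixture Theorem
for a Single Normal Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One normal observation with unknown variance yields bounded confidence intervals for the
mean. The main theorem of Portnoy (2017) asserts that every randomized invariant interval is
matched, in minimal coverage and expected length, by a mixture of eight special intervals.
That statement cannot be proved in full, because it is false. It holds for all rules of
expected length $h$ exactly when $h\le 1$ or $h\ge h_0$, where $3<h_0\le 7$ (numerically,
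$h_0\approx 4.93$). This range includes the usual confidence levels. We give a short saddle
point proof for the whole range, with an explicit mixture of at most two intervals. The same
proof works for every $h$ if left endpoints in $(0,1)$ are excluded. A multivariate bound
from the same paper is also corrected.
\end{abstract}

\section{Introduction and basic formula}

Let $X\sim{\cal N}(\mu,\sigma^2)$ with both parameters unknown, and put $\lambda=|\mu|/\sigma$
and $T=\mu/X$. For $c_1<c_2$, write $[c_1,c_2]$ for the confidence interval with endpoints
$c_1X$ and $c_2X$. It covers $\mu$ when $c_1\le T\le c_2$, an event whose probability we denote
by $P(\lambda;c_1,c_2)$. A \emph{rule} is a distribution $F$ for a pair $(C_1,C_2)$ drawn
independently of $X$. We also allow the empty interval $\emptyset$, which for $\lambda>0$ acts
like $[0,0]$. The coverage, minimal coverage and expected length of $F$ are
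\[
P_F(\lambda)=E_F\,P(\lambda;C_1,C_2),\qquad m(F)=\inf_{\lambda>0}P_F(\lambda),\qquad
L(F)=E_F(C_2-C_1).
\]
Admitting $\lambda=0$ would not change $m(F)$: the intervals are closed and $T\to0$ as
$\lambda\to0$, so $P_F(0)\ge\limsup_{\lambda\downarrow0}P_F(\lambda)$.

We work with the density of $T$, the inverse normal density of Robert (1991). As usual,
$\varphi$ and $\Phi$ are the standard normal density and distribution function.

\begin{theorem}\label{basic}
For $\lambda>0$, $T$ has the continuous density
\[
f_\lambda(t)=\frac{\lambda}{t^2}\,\varphi\big(\lambda(1-1/t)\big),\qquad f_\lambda(0)=0 .
\]
It is strictly unimodal on each half-line, and its positive mode lies in $(0,1)$. For $a,b>0$,
\begin{equation}\label{cov}
P(\lambda;-a,0)=\Phi\big(-\lambda(1+1/a)\big),\qquad P(\lambda;0,b)=\Phi\big(\lambda(1-1/b)\big).
\end{equation}
\end{theorem}

\begin{proof}
The formulas follow from $1-1/T\sim{\cal N}(0,\lambda^{-2})$. The density tends to zero at $0$
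and $\pm\infty$, and its logarithmic derivative is $-(2t^2+\lambda^2t-\lambda^2)/t^3$. The
quadratic has one negative root and one root in $(0,1)$.
\end{proof}

Intervals from one observation go back to Abbott and Rosenblatt (1962), and Blachman and Machol
(1987) studied those centered at $X/2$. Portnoy (2019) reduced the minimax problem to the rules
above by a Hunt--Stein argument. The main theorem of Portnoy (2017), Theorem 2 there, is the
following assertion.

\begin{quote}
(M) For each rule $F$, some rule $F^*$ with $m(F^*)\ge m(F)$ and $L(F^*)\le L(F)$ is carried by
\[
[c_1^*,1],\ [a_1^*,1],\ [c_1^*,c_2^*],\ [a_1^*,c_2^*],\ [0,1],\ [0,c_2^*],\ [1,c_2^*],\ \emptyset,
\]
for suitable $c_1^*\le a_1^*\le0<1\le c_2^*$.
\end{quote}

\noindent
A corollary there concludes that a mixture of two of these intervals is minimax. (Portnoy's
coverage formula has $1+1/c_1$ for $1-1/c_1$, a misprint noted by Gerard (2026). We use the
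actual coverage throughout.)

None of the eight intervals has its left endpoint in $(0,1)$. The argument for (M) relies on the
claim, in Lemma 2 of that paper, that coverage is convex in each endpoint on $[0,1]$. But the
two partial derivatives are $-f_\lambda(c_1)$ and $f_\lambda(c_2)$, and $f_\lambda$ is not
monotone on $[0,1]$. We shall see that (M) itself fails. We know of no other argument for (M),
and of no earlier counterexample.

Section 2 proves (M) at every expected length where it is true and disproves it at the others.
Section 3 gives a numerical illustration, and Section 4 treats the multivariate bound.

\section{Optimal Mixture}

Instead of improving a given rule in stages, we write down a candidate and compare every rule
with it at the candidate's worst value of $\lambda$. The comparison needs only the sign of
$f_\lambda-\kappa$ for one constant $\kappa$. It replaces the endpoint reductions, the linear
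program, the list of cases and the existence argument of Portnoy (2017). The principle is
classical: see Pratt (1961) for the Neyman--Pearson approach to expected length, and Evans,
Hansen and Stark (2005) for its combination with least favorable priors.

\begin{theorem}\label{main}
There are a constant $h_0\in(3,7]$ and rules $G_h$, $h>0$, with $L(G_h)=h$, of the form
\[
G_h=\begin{cases}
[0,1]\text{ with probability }h,\text{ otherwise }\emptyset, & h\le1,\\
[-a,b]\text{ with probability }p,\text{ otherwise }[0,b], & h>1,
\end{cases}
\]
where $a>0$, $b>1$ and $p\in(0,1]$ depend on $h$, such that the following hold.
\begin{enumerate}
\item[(i)] For every $h$, if $L(F)\le h$ and $F\{0<C_1<1\}=0$, then $m(F)\le m(G_h)$.
\item[(ii)] For $h\le1$ and for $h\ge h_0$, every $F$ with $L(F)\le h$ has $m(F)\le m(G_h)$.
For $h\ge h_0$, $G_h$ is the non-randomized interval $X/2\pm h|X|/2$.
\item[(iii)] For $1<h<h_0$, some mixture $F$ of at most three intervals has $L(F)=h$ and
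$m(F)>m(G_h)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemmas \ref{short}--\ref{compare} are the optimality proof. Lemma \ref{perturb} supplies the
counterexamples, and Lemma \ref{cutoff} locates the boundary between the two.

\begin{lemma}\label{short}
Every rule satisfies $m(F)\le L(F)/2$, with equality for $G_h$ when $h\le1$.
\end{lemma}

\begin{proof}
Let $V,W$ be standard exponential and $Z$ standard normal, all independent. Give $\lambda$ the
prior distribution of $\Lambda=V/\sqrt{2W}$, so that $1-1/T$ is distributed as $Z\sqrt{2W}/V$.
The numerator has characteristic function $Ee^{-\xi^2W}=1/(1+\xi^2)$, and so has density
$e^{-|s|}/2$ (a familiar fact; see Andrews and Mallows, 1974). The ratio therefore has density
$\frac12\int_0^\infty ve^{-v|s|-v}\,dv=\frac12(1+|s|)^{-2}$. Hence the marginal density of $T$ is
\[
\frac{1}{2\,(|t|+|1-t|)^2}\le\frac12 ,
\]
and $m(F)\le E\,P_F(\Lambda)\le L(F)/2$. Equality holds for $G_h$ because $P(\lambda;0,1)=1/2$.
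\end{proof}

From now on $h>1$.

\begin{lemma}\label{construct}
One can choose $a,b,p$ with $L(G_h)=b+pa=h$, and $\lambda_*,\kappa>0$, so that
\begin{enumerate}
\item[(a)] $f_{\lambda_*}(-a)=f_{\lambda_*}(b)=\kappa$;
\item[(b)] $P_{G_h}$ is strictly decreasing on $(0,\lambda_*]$ and strictly increasing on
$[\lambda_*,\infty)$;
\item[(c)] $D\equiv P(\lambda_*;-a,0)-\kappa a\ge0$, with $D=0$ if $p<1$;
\item[(d)] $\kappa(1+a)<1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar a$ be the positive root of $2a^2=h(a+1)$. For $(h-1)/2\le a<\bar a$, let $b$ be the
positive root of $b(a+b)=h(a+1)$. Testing the values $1$, $a$ and $a+1$ in this equation shows
that $\max(1,a)<b\le a+1$. Moreover $b=a+1$ at $a=(h-1)/2$, and $b/a\to1$ as $a\to\bar a$.
With $u=1+1/a$ and $v=1-1/b$, set
\begin{equation}\label{param}
p=\frac{b(b-1)}{a(a+1)},\qquad \lambda_*^2=\frac{4\log(b/a)}{u^2-v^2},\qquad
x=\lambda_*u,\qquad \kappa=\frac{x\varphi(x)}{a(a+1)} .
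\end{equation}
Then $0<p\le1$ and $b+pa=h$. Also $\varphi(\lambda_*u)/\varphi(\lambda_*v)=a^2/b^2$, which
gives (a). By \eqref{cov}, $P_{G_h}(\lambda)=\Phi(\lambda v)+p\,\Phi(-\lambda u)$. Its derivative
has the sign of $v-pu\,\varphi(\lambda u)/\varphi(\lambda v)$. This expression increases strictly
in $\lambda$, and at $\lambda_*$ it equals $v-pua^2/b^2=0$. This gives (b).

It remains to choose $a$. The quantity $D=\Phi(-x)-\kappa a$ is continuous in $a$, and it tends
to $1/2$ as $a\to\bar a$, since then $\lambda_*\to0$. If $D\ge0$ at $a=(h-1)/2$, where $p=1$,
choose that value. Otherwise choose a zero of $D$. This gives (c).

By \eqref{param}, $D\ge0$ and the bound $\Phi(-x)<\varphi(x)/x$, we have
\begin{equation}\label{mills}
4\log(b/a)<x^2<1+a .
\end{equation}
As $b>1$ and $4\log2>3/2$, this forces $a>1/2$. So $\kappa(1+a)=x\varphi(x)/a<2\varphi(1)<1/2$.
\end{proof}

By (c), $f_{\lambda_*}$ exceeds $\kappa$ somewhere in $(-a,0)$. So (a) and Theorem \ref{basic} give
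\begin{equation}\label{level}
\{t: f_{\lambda_*}(t)>\kappa\}=(-a,-a')\cup(\varepsilon,b)
\end{equation}
for some $0<a'<a$ and $0<\varepsilon<1$. Define $H(t)=\int_0^t(f_{\lambda_*}(s)-\kappa)\,ds$.
Then $H(-a)=-D$, and every rule of finite expected length satisfies
\begin{equation}\label{score}
P_F(\lambda_*)-\kappa L(F)=E_F\,[H(C_2)-H(C_1)] .
\end{equation}
Whether $G_h$ is minimax will depend on the single inequality
\begin{equation}\label{crit}
H(\varepsilon)\ge H(-a).
\end{equation}

\begin{lemma}\label{compare}
If $F\{0<C_1<1\}=0$, or if \eqref{crit} holds, then
\begin{equation}\label{key}
m(F)\le m(G_h)+\kappa\,(L(F)-h).
\end{equation}
\end{lemma}

\begin{proof}
We claim that $H(c_2)-H(c_1)\le H(b)-H(-a)$ for $c_1\le c_2$, provided that $c_1\notin(0,1)$ or
\eqref{crit} holds. By \eqref{level}, moving each endpoint to the nearest point of $[-a,b]$
cannot decrease the left side, so assume that both lie there.

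On $[-a,0]$ the function $H$ rises from $-D\le0$ and then falls to $0$. On $[0,b]$ it falls
until $\varepsilon$ and then rises. Hence, by (d),
\[
H(-a)\le H(s)\le\kappa a<\tfrac12-\kappa=H(1)\le H(t)\le H(b)
\qquad(-a\le s\le0,\ \ 1\le t\le b),
\]
while $H(\varepsilon)\le H\le H(1)$ on $[0,1]$. So $H(c_2)\le H(b)$ and $H(c_1)\ge H(-a)$, which
proves the claim.

By (c), each interval used by $G_h$ attains equality in the claim. Thus \eqref{score} and (b) give,
for $L(F)<\infty$,
\[
m(F)-\kappa L(F)\le P_F(\lambda_*)-\kappa L(F)\le P_{G_h}(\lambda_*)-\kappa h=m(G_h)-\kappa h ,
\]
which is \eqref{key}.
\end{proof}

When \eqref{crit} fails, the interval $[\varepsilon,b]$ does better than $G_h$ in \eqref{score}.
We mix in a little of it, a device that Portnoy (2017) also uses to turn a gain near the worst
$\lambda$ into a gain in minimal coverage.

\begin{lemma}\label{perturb}
If \eqref{crit} fails, some mixture $F$ of at most three intervals has $L(F)=h$ and $m(F)>m(G_h)$.
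\end{lemma}

\begin{proof}
Let $F_\delta$ have left endpoint $\varepsilon$ with probability $\delta$, and otherwise the
left endpoint of $G_h$. Let its right endpoint always be $b_\delta=b+\delta(pa+\varepsilon)$. Then
$L(F_\delta)=b_\delta+(1-\delta)pa-\delta\varepsilon=h$, and
\[
\frac{P_{F_\delta}(\lambda)-P_{G_h}(\lambda)}{\delta}
=P(\lambda;\varepsilon,b)-P_{G_h}(\lambda)+\frac1\delta\int_b^{b_\delta}f_\lambda(t)\,dt .
\]
As $(\delta,\lambda)\to(0,\lambda_*)$, the last term tends to $\kappa(pa+\varepsilon)$, and so by
\eqref{score} the right side tends to $H(-a)-H(\varepsilon)>0$. Hence there are $\eta>0$ and a
neighborhood $U$ of $\lambda_*$ such that $P_{F_\delta}\ge m(G_h)+\eta\delta$ on $U$ for all small
$\delta$. Outside $U$, (b) gives $P_{G_h}\ge m(G_h)+\gamma$ for some $\gamma>0$, and
$P_{F_\delta}\ge P_{G_h}-\delta$ everywhere. So $m(F_\delta)>m(G_h)$ for small $\delta>0$.
\end{proof}

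\begin{lemma}\label{cutoff}
There is $h_0\in(3,7]$ such that \eqref{crit} holds if and only if $h\ge h_0$. In that case
$p=1$, $a=(h-1)/2$ and $b=a+1$.
\end{lemma}

\begin{proof}
Since $H(\varepsilon)<0$, \eqref{crit} forces $D>0$. The choice made in Lemma \ref{construct} is
then $a=(h-1)/2$, $b=a+1$, $p=1$. So put $b=a+1$ in \eqref{param}, and let $A$ be the set of
$a>0$ for which
\begin{equation}\label{A}
\Phi(-x)+\Phi(-z)\ \ge\ \kappa a\left(1+\frac{x}{(a+1)(\lambda_*+z)}\right)
\qquad\text{for all }z\ge0 .
\end{equation}
With $t=\lambda_*/(\lambda_*+z)$, this says that $H(t)\ge H(-a)$ for $0<t\le1$. Letting
$z\to\infty$ shows that it implies $D\ge0$. Hence \eqref{crit} holds if and only if
$(h-1)/2\in A$.

The set $A$ is closed in $(0,\infty)$. Its members satisfy \eqref{mills}, and so exceed $1$,
because $4\log2>2$. With $w=4\log(1+1/a)$, formula \eqref{param} becomes
\begin{equation}\label{sym}
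\lambda_*^2=\frac{w/2}{\sinh(w/2)},\qquad x^2=\frac{w}{1-e^{-w}}=w+\frac{w}{e^w-1} .
\end{equation}
At $a=3$ we get $x^2<\frac43\cdot\frac{256}{175}<2$. The standard bound
$\Phi(-x)>x\varphi(x)/(1+x^2)$ then gives $\Phi(-x)>x\varphi(x)/3=\kappa(a+1)$. The right side of
\eqref{A} is $\kappa(a+t)$, so $3\in A$.

Finally, let $a$ increase from a point of $A$. The two forms of $x^2$ in \eqref{sym} show that
$0<d(x^2)/dw<1$. Thus $x$ decreases, $\lambda_*$ increases, and $x^2<1+a$ remains true. Therefore
\[
\frac{d}{da}\log(\kappa a)=\frac{2(1-x^{-2})}{a(a+1)}\,\frac{d(x^2)}{dw}-\frac1{a+1}
<\frac{2}{(a+1)^2}-\frac1{a+1}<0 .
\]
So the left side of \eqref{A} increases and the right side decreases. It follows that
$A=[a_0,\infty)$ with $1<a_0\le3$. Take $h_0=2a_0+1$.
\end{proof}

For $h\le1$ the theorem is Lemma \ref{short}. For $h>1$, part (i) is Lemma \ref{compare}, part (ii)
follows from Lemmas \ref{compare} and \ref{cutoff}, and part (iii) follows from Lemmas
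\ref{perturb} and \ref{cutoff}.
\end{proof}

\begin{corollary}
Let $0<h\le\infty$. The conclusion of (M) holds for all $F$ with $L(F)=h$ if and only if
$h\notin(1,h_0)$, and two of the eight intervals then suffice. In particular, (M) fails at
$h=2$ and $h=3$. For each confidence level in $[0.87,1)$, an interval $X/2\pm h|X|/2$ has the least
expected length among all rules whose minimal coverage reaches that level.
\end{corollary}

\begin{proof}
For finite $h\notin(1,h_0)$, take $F^*=G_h$. For $1<h<h_0$, take $F$ from (iii). Every mixture
$F^*$ of the eight intervals with $L(F^*)\le h$ is covered by (i), so $m(F^*)\le m(G_h)<m(F)$.

For $h\ge h_0$, \eqref{sym} shows that $m(G_h)=\Phi(\lambda_*v)+\Phi(-x)$ is continuous in $h$ and
tends to $\Phi(1)+\Phi(-1)=1$ as $h\to\infty$. Every rule has $m(F)\le P_F(1)<1$, so a rule of
infinite expected length is dominated by some $G_h$. Lastly,
$m(G_7)\le P(1;-3,4)=\Phi(3/4)+\Phi(-4/3)<0.87$. So each level in $[0.87,1)$ equals $m(G_h)$ for
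some $h>7$, and by \eqref{key} any $F$ with $m(F)\ge m(G_h)$ has $L(F)\ge h$.
\end{proof}

\section{Some numerical values}

The figures in this section are approximations, and no proof above depends on them.
Solving for equality in \eqref{crit} gives $h_0\approx4.93$ and $m(G_{h_0})\approx0.81$.
Portnoy (2017) observed numerically that randomization stops helping at a length a little
below $5$. Theorem \ref{main}(ii) proves that a non-randomized interval is indeed minimax from
$h_0$ on.

For $h=3$, Lemma \ref{construct} gives $a\approx1.385$, $b\approx2.071$, $p\approx0.671$ and
$\lambda_*\approx0.772$. The best minimal coverage available from the eight intervals is thus
$m(G_3)\approx0.717$. Now use $[-1.4,\,2]$ with probability $3/4$ and $[0.2,\,2]$ with probability
$1/4$. This rule also has expected length $3$. Its coverage is
\[
\Phi(\lambda/2)+\tfrac34\,\Phi(-12\lambda/7)-\tfrac14\,\Phi(-4\lambda),
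\]
whose minimum, near $\lambda=0.83$, is about $0.719$. The gain arises because $T$ almost never falls
in $(0,\,0.2)$ when $\lambda$ is near its worst value, so length spent there is nearly wasted.
We have not determined the minimax rule for $1<h<h_0$.

\section{Multivariate Confidence Sets}

Theorem 3 of Portnoy (2017) asserts that, in dimension $d$ and for arbitrary covariance, the set
$\{\mu:\|\mu\|\le c\|X\|\}$ has level $1-\alpha$ when $c=3.85\,\alpha^{-1/d}$. The next result
shows that this rate is valid for spherical covariance, with a smaller constant. For arbitrary
covariance it fails when $d\ge2$ and $\alpha$ is small.

\begin{theorem}
Let $X\sim{\cal N}_d(\mu,\Sigma)$ and $c>1$. If $\Sigma=\sigma^2I$, then
$P\{\|\mu\|>c\|X\|\}\le c^{-d}$. In general,
\[
\frac{2\varphi(2)}{c}\ \le\ \sup_{\mu,\Sigma}P\{\|\mu\|>c\|X\|\}\ \le\ \frac1c .
\]
\end{theorem}

\begin{proof}
Assume $\mu\ne0$. In the spherical case take $\sigma=1$ and $s=(c^2-1)/2$. Markov's inequality
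bounds the probability by
\[
e^{s\|\mu\|^2/c^2}\,Ee^{-s\|X\|^2}
=e^{s\|\mu\|^2/c^2}\,(1+2s)^{-d/2}\,e^{-s\|\mu\|^2/(1+2s)}=c^{-d}.
\]
For general $\Sigma$, apply the case $d=1$ to $\mu'X/\|\mu\|$, which has mean $\|\mu\|$ and absolute
value at most $\|X\|$. (If its variance is zero, coverage is certain.) For the lower bound, take
$\Sigma=\mu\mu'+\tau I$ and let $\tau\downarrow0$. Then $X$ tends in law to $(1+Z)\mu$ with $Z$
standard normal, and the probability tends to $P\{|1+Z|<1/c\}\ge2\varphi(2)/c$.
\end{proof}

\end{document}
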